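# Solving two-stage stochastic linear programs with fixed complete recourse in $O(\epsilon^{-2/3})$ smoothed gradient evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahmed [1] showed that a two-stage stochastic linear program with fixed complete recourse and finite second moments can be solved to accuracy $\epsilon$ with $O(1/\epsilon)$ exact evaluations of a smoothed objective and its gradient. We show that $O(\epsilon^{-2/3})$ evaluations of the same function suffice. The constant depends on the recourse matrix, the second moments and the radius of the feasible set, but not on the number of scenarios or of first-stage variables. In high dimension, the exponent $2/3$ is optimal for deterministic methods that obtain one aggregated vector per pass over the scenarios. The upper bound comes from a general first-order scheme in which the costs of cutting planes and of acceleration add rather than multiply.

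## 1 Introduction

The problem studied here is

$$\min\Big\{f(x)=c^\top x+\mathbb{E}[Q(x,\boldsymbol{\xi})]:\ x\in X\Big\},\tag{1}$$

where

$$Q(x,\xi)=\min\{q^\top y:\ Wy=h+Tx,\ y\ge 0\}=\max\{\pi^\top(h+Tx):\ \pi\in\Pi(q)\}\tag{2}$$

and $\Pi(q)=\{\pi\in\mathbb{R}^{m_2}:W^\top\pi\le q\}$. Our assumptions are those of [1]. The set $X\subset\mathbb{R}^{n_1}$ is non-empty, compact and convex. The matrix $W$ is deterministic and $\mathrm{pos}\,W=\mathbb{R}^{m_2}$. The data $\boldsymbol{\xi}=(\boldsymbol q,\boldsymbol h,\boldsymbol T)$ may have any distribution with finite second moments for which $\Pi(\boldsymbol q)$ is non-empty.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|w\|_B^2=w^\top Bw$. Fix $x_0\in X$ and positive numbers $R$ and $\rho$ with

$$\|x-x_0\|\le R\ \ \forall\,x\in X,\qquad \mathbb{E}\max\{\|\pi\|^2:\pi\in\Pi(\boldsymbol q)\}\le\rho^2 .$$

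Since $\Pi(0)=\{0\}$, Hoffman's lemma [7] gives a constant $\Gamma$, depending only on $W$, such that $\|\pi\|\le\Gamma\|q\|$ on $\Pi(q)$. So any $\rho$ with $\rho^2\ge\Gamma^2\mathbb{E}\|\boldsymbol q\|^2$ will do.

For $\mu>0$, the smoothed objective of Chen [5] is

$$f_\mu(x)=c^\top x+\mathbb{E}[Q_\mu(x,\boldsymbol\xi)],\qquad Q_\mu(x,\xi)=\max\Big\{\pi^\top(h+Tx)-\frac\mu2\|\pi\|^2:\ \pi\in\Pi(q)\Big\}.\tag{3}$$

An *evaluation* is the exact computation of a function and its gradient at one point. For $f_\mu$ this takes one pass over the scenarios, with one quadratic program for each. Put $\kappa=\rho R(\mathbb{E}\|\boldsymbol T\|^2)^{1/2}/\epsilon$. Using Nesterov's method [17], Ahmed [1] found an $\epsilon$-optimal solution of (1) with $O(1+\kappa)$ evaluations. Later smoothing methods, of bundle-level type [11] and for distributionally robust problems [21], also have order $1/\epsilon$. This order is optimal for first-order methods on general bilinear saddle-point problems [19]. The center-of-gravity method [12, 18] depends only logarithmically on $\epsilon$, but its bound is proportional to $n_1$.

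We show that the order $1/\epsilon$ is not optimal for (1). With the same function $f_\mu$,

$$O\Big(1+\min\{\kappa,\ m_2^{1/3}\kappa^{2/3}\}\Big)\tag{4}$$

evaluations suffice, with an absolute constant (Theorem 3.2). For a given recourse matrix this is $O(\epsilon^{-2/3})$, uniformly in $n_1$ and in the number of scenarios. When $n_1$ is large, (4) is optimal up to a constant factor among deterministic methods that obtain one aggregated vector per pass, even for simple recourse (Theorem 4.2).

The gain is possible because the curvature of $f_\mu$ is bounded everywhere by the single matrix $\mathbb{E}[\boldsymbol T^\top\boldsymbol T]/\mu$, which has few large eigenvalues. Cutting planes can handle the $k$ largest, and acceleration can handle the rest. Nesting one method in the other multiplies their costs and gains nothing. The scheme of Section 2 pays essentially their sum. It applies to any convex function with such a matrix bound, and it does not need to know the matrix.

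For quadratic functions, additive bounds of this kind are classical for conjugate gradients [2]. Liu et al. [13] obtain the cube-root rate for quadratics of bounded trace. Their bounds for general convex functions, like the quasi-Newton bounds of [8], use a Lipschitz continuous Hessian, which $f_\mu$ need not have. Bubeck and Lee [4] proposed combining first-order methods with cutting-plane centers.

The closest earlier work is that of Karmarkar, O'Carroll and Sidford [9, 10]. They obtain the exponent $2/3$ for the number of matrix-vector products in several classes of bilinear games. Applied to (1), their approach solves in each iteration an auxiliary game that couples the multipliers of all scenarios. It therefore bounds the products with $\boldsymbol T$, but not the number of second-stage solves. Their idea of learning a low-rank model from failed steps reappears in step 3 below. The other known ingredients of our scheme are Nesterov's gradient mapping and interpolation step [16], the descent test of bundle methods, and the center of gravity under a log-concave prior, as used in learning theory [6].

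## 2 Smooth minimization under a matrix bound

In this section we treat the general problem

$$\min\{F(x):\ x\in X\},\tag{5}$$

where $X\subset\mathbb{R}^n$, $x_0$ and $R$ are as above. The function $F:\mathbb{R}^n\to\mathbb{R}$ is convex and differentiable, and for some positive semidefinite matrix $H$,

$$F(u)\le F(v)+\nabla F(v)^\top(u-v)+\tfrac12\|u-v\|_H^2\quad\forall\,u,v\in\mathbb{R}^n.\tag{6}$$

Let $x^*$ solve (5), and put $F^*=F(x^*)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$, with $\lambda_j=0$ for $j>n$. For $\lambda>0$ define

$$D(\lambda)=\sum_{j:\ \lambda_j>\lambda}\ln\frac{\lambda_j}{\lambda}.$$

We use two known facts.

* *Grünbaum's inequality* (see [14]). Under a probability distribution with a log-concave density, every closed halfspace containing the mean has probability at least $1/e$.
* *Šidák's inequality* [20]. If $(Z_1,\dots,Z_C)$ is a centered Gaussian vector, then $\Pr(|Z_i|\le t_i\ \forall i)\ge\prod_i\Pr(|Z_i|\le t_i)$.

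Let $\gamma$ be a non-degenerate Gaussian distribution and $P$ a polyhedron with $\gamma(P)>0$. Call $z$ a *center* of $P$ if every closed halfspace with $z$ on its boundary contains between $1/4$ and $3/4$ of the $\gamma$-measure of $P$. By Grünbaum's inequality, the mean of $\gamma$ conditioned on $P$ is a center.

The following scheme halves a bound on the optimality gap. Its inputs are a point $x\in X$ with its value $F(x)$, a target $\Delta>0$, and a real parameter $k\ge1$.

**Accelerated cutting scheme.**

0. Set $\lambda=k^2\Delta/R^2$, $B=5\lambda I$ and $P=\mathbb{R}^n$. Let $\gamma$ be Gaussian with mean $x_0$ and covariance $\frac{R^2}{20k}I$.

1. Find a center $z$ of $P$. Set $v=(1-\frac1k)x+\frac1kz$ and compute $\nabla F(v)$.

2. Find $u=\mathrm{argmin}\{\nabla F(v)^\top(w-v)+\frac12\|w-v\|_B^2:\ w\in X\}$, and compute $F(u)$ and $\nabla F(u)$. Set
$$s=u-v,\qquad d=\nabla F(u)-\nabla F(v),\qquad g=-Bs .$$

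3. (Metric step.) If $d^\top s>\frac12\|s\|_B^2$, set $B\leftarrow B+dd^\top/(d^\top s)$ and return to step 1.

4. (Descent step.) If $F(u)\le F(x)-\frac{\Delta}{2k}$, set $x\leftarrow u$ and return to step 1.

5. (Cut step.) Set $P\leftarrow P\cap\{w:\ g^\top(w-z)\le0\}$ and return to step 1.

An iteration uses two evaluations and ends in exactly one of the three kinds of step. Throughout, $x\in X$, the value $F(x)$ does not increase, and $\gamma(P)>0$. The points $z$ and $v$ need not lie in $X$.

In the next three lemmas we fix a finite run of the scheme and let $\bar B$ be the final value of $B$.

**Lemma 1** *The run has at most $5D(\lambda)$ metric steps, and $\ln\det\big(\bar B/(5\lambda)\big)\le2D(\lambda)$.*

Proof: Let $M$ be the number of metric steps. In such a step $d^\top s>0$. By the Cauchy–Schwarz inequality, the step multiplies $\det B$ by

$$1+\frac{d^\top B^{-1}d}{d^\top s}\ \ge\ 1+\frac{d^\top s}{\|s\|_B^2}\ >\ \frac32 .$$

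As $\ln\frac32>\frac25$, we get $\ln\det(\bar B/(5\lambda))\ge2M/5$.

For an upper bound, let $H_\lambda$ have the eigenvectors of $H$ and the eigenvalues $\max\{\lambda_j,\lambda\}$. Then $H_\lambda\succeq H$, $H_\lambda\succeq\lambda I$ and $\ln\det(H_\lambda/\lambda)=D(\lambda)$. Since $F$ is convex and satisfies (6) with $H_\lambda$ in place of $H$, its gradient is co-coercive:

$$d^\top H_\lambda^{-1}d\le d^\top s .$$

This is [16, Theorem 2.1.5] after a linear change of variables. Hence $\bar B=5\lambda I+\sum_{i=1}^Mb_ib_i^\top$ for vectors with $b_i^\top H_\lambda^{-1}b_i\le1$. Using $\bar B\preceq5H_\lambda+\sum_ib_ib_i^\top$, and $\ln\det(I+A)\le\mathrm{tr}\,A$ for $A\succeq0$, we find

$$\frac{2M}5\ \le\ \ln\det\frac{\bar B}{5\lambda}\ \le\ D(\lambda)+\frac15\sum_{i=1}^Mb_i^\top H_\lambda^{-1}b_i\ \le\ D(\lambda)+\frac M5 .$$

Both claims follow. □

The next lemma is where acceleration enters. A step that fails to descend gives a cut whose margin grows with $k$.

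**Lemma 2** *In a cut step at which $F(x)-F^*>\Delta$, we have $g\ne0$ and*

$$g^\top(z-x^*)\ \ge\ \sqrt{k\Delta}\,\|g\|_{\bar B^{-1}} .$$

Proof: The test in step 3 has failed, so convexity gives

$$F(u)\le F(v)+\nabla F(u)^\top s\le F(v)+\nabla F(v)^\top s+\tfrac12\|s\|_B^2 .$$

For $w\in X$, the optimality condition in step 2 gives

$$\nabla F(v)^\top(w-u)\ge g^\top(w-u)=g^\top(w-v)+\|s\|_B^2 .$$

Also $F(w)\ge F(v)+\nabla F(v)^\top s+\nabla F(v)^\top(w-u)$ and $\|s\|_B=\|g\|_{B^{-1}}$. Together these yield

$$F(w)\ \ge\ F(u)+g^\top(w-v)+\tfrac12\|g\|_{B^{-1}}^2\quad\forall\,w\in X.\tag{7}$$

Add $k-1$ times (7) at $w=x$ to (7) at $w=x^*$. Since $kv=(k-1)x+z$, the result is

$$g^\top(z-x^*)\ \ge\ k\big(F(u)-F(x)\big)+\big(F(x)-F^*\big)+\frac k2\|g\|_{B^{-1}}^2 .$$

The first term on the right exceeds $-\Delta/2$, because the test in step 4 has failed. The second exceeds $\Delta$. Therefore

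$$g^\top(z-x^*)\ >\ \frac\Delta2+\frac k2\|g\|_{B^{-1}}^2\ \ge\ \sqrt{k\Delta}\,\|g\|_{B^{-1}} .$$

In particular $g\neq0$. Finally, $B\preceq\bar B$ implies $\|g\|_{B^{-1}}\ge\|g\|_{\bar B^{-1}}$. □

**Lemma 3** *If $F(x)-F^*>\Delta$ at the end of the run, then the run has at most $50k+5D(\lambda)$ cut steps.*

Proof: Let $g_1,\dots,g_C$ be the normals of the cuts, and let $P$ be the final polyhedron. Lemma 2 applies to every cut. Each cut has a non-zero normal and passes through a center, so

$$\gamma(P)\le(3/4)^C.\tag{8}$$

By Lemma 2, $P$ contains $x^*+S$, where

$$S=\Big\{w:\ |g_i^\top w|\le\sqrt{k\Delta}\,\|g_i\|_{\bar B^{-1}},\ \ i=1,\dots,C\Big\}.$$

We bound $\gamma(x^*+S)$ from below by two changes of measure.

First, let $\gamma_0$ be the centered Gaussian with inverse covariance $\omega I$, where $\omega=20k/R^2$. Put $a=x^*-x_0$. Since $S=-S$ and $\|a\|\le R$,

$$\gamma(x^*+S)=e^{-\omega\|a\|^2/2}\int_S\cosh(\omega\,a^\top w)\,d\gamma_0(w)\ \ge\ e^{-10k}\gamma_0(S).$$

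Second, let $\gamma_1$ be the centered Gaussian with inverse covariance

$$\omega\,\frac{\bar B}{5\lambda}=\frac{4\bar B}{k\Delta}.$$

This matrix dominates $\omega I$. So the ratio of the density of $\gamma_0$ to that of $\gamma_1$ is everywhere at least $\det(\bar B/(5\lambda))^{-1/2}$. By Lemma 1,

$$\gamma_0(S)\ge e^{-D(\lambda)}\gamma_1(S).$$

Under $\gamma_1$, the variable $g_i^\top w$ has standard deviation $\frac12\sqrt{k\Delta}\,\|g_i\|_{\bar B^{-1}}$. Each constraint of $S$ thus allows two standard deviations, and holds with probability at least $0.95$. Šidák's inequality gives $\gamma_1(S)\ge0.95^C$.

Combining these bounds with (8), we obtain $C\ln(0.95/0.75)\le10k+D(\lambda)$. The logarithm exceeds $1/5$, which proves the claim. □

**Theorem 2.1** *Suppose that the scheme starts from a point with $F(x)-F^*\le2\Delta$. Then $F(x)-F^*\le\Delta$ after any number of iterations*

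$$N\ \ge\ 52k+10\,D\big(k^2\Delta/R^2\big).\tag{9}$$

Proof: Suppose that the gap still exceeds $\Delta$ after $N$ iterations. Each descent step lowers $F(x)$ by at least $\Delta/(2k)$, so there have been fewer than $2k$ descent steps. Adding the bounds of Lemmas 1 and 3 gives $N<52k+10D(\lambda)$, contrary to (9). □

**Theorem 2.2** *Let $F$ be convex and satisfy (6), and let $\epsilon,L>0$. Repeated runs of the scheme find $x\in X$ with $F(x)-F^*\le\epsilon$ within the following numbers of evaluations.*

*(i) If $\alpha\ge0$ and $\lambda_j\le Lj^{-\alpha}$ for all $j$, the number is*

$$O\Big(1+(LR^2/\epsilon)^{1/(2+\alpha)}\Big),$$

*with a constant depending only on $\alpha$. If $\mathrm{tr}\,H\le L$, this holds with $\alpha=1$.*

*(ii) If $\lambda_1\le L$ and $r$ is a positive integer with $\lambda_{r+1}R^2\le r^2\epsilon$, the number is $O\big(r\ln^2(2+LR^2/\epsilon)\big)$.*

*The method uses no information about $H$ other than $L$ and $\alpha$, or $L$ and $r$.*

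Proof: Start from a minimizer $x$ of $\nabla F(x_0)^\top w$ over $w\in X$. By (6) and convexity,

$$F(x)\le F(x_0)+\nabla F(x_0)^\top(x^*-x_0)+\tfrac12LR^2\le F^*+\tfrac12LR^2 .$$

Put $\Delta_i=2^{-i-1}LR^2$, and let $J\ge0$ be the least index with $\Delta_J\le\epsilon$. If $J=0$ we are done. Otherwise $\Delta_J>\epsilon/2$. Run the scheme with the targets $\Delta_1,\dots,\Delta_J$ in turn, each run starting from the output of the previous one. It remains to choose $k$ in each run and to bound the right-hand side of (9).

(i) In run $i$ take $k_i=(LR^2/\Delta_i)^{1/(2+\alpha)}\ge1$. Then $\lambda=Lk_i^{-\alpha}$, and

$$D(\lambda)\le\alpha\sum_{j\le k_i}\ln\frac{k_i}j\le\alpha\int_0^{k_i}\ln\frac{k_i}t\,dt=\alpha k_i .$$

So $\lceil(52+10\alpha)k_i\rceil$ iterations suffice. The $k_i$ increase geometrically, and $k_J<(2LR^2/\epsilon)^{1/(2+\alpha)}$. Summing gives the bound. The statement about the trace follows from $\lambda_j\le\mathrm{tr}\,H/j$.

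(ii) Take $k=2r$ in every run. Then $\lambda\ge r^2\epsilon/R^2\ge\lambda_{r+1}$, so $D(\lambda)\le r\ln(2+LR^2/\epsilon)$. There are $J<\log_2(LR^2/\epsilon)$ runs. □

The case $\alpha=0$ is Nesterov's rate $O(\epsilon^{-1/2})$. A bound on the trace of $H$ improves it to $O(\epsilon^{-1/3})$, with no logarithmic factor and no assumption on higher derivatives.

## 3 Application to two-stage stochastic linear programs

Let $\Sigma=\mathbb{E}[\boldsymbol T^\top\boldsymbol T]$. Denote its eigenvalues by $\sigma_1^2\ge\sigma_2^2\ge\cdots$, where $\sigma_j\ge0$ and $\sigma_j=0$ for $j>n_1$. Since $\boldsymbol T$ has $m_2$ rows,

$$\sigma_1^2\le\mathbb{E}\|\boldsymbol T\|^2,\qquad j\sigma_j^2\le\mathrm{tr}\,\Sigma=\mathbb{E}\|\boldsymbol T\|_F^2\le m_2\,\mathbb{E}\|\boldsymbol T\|^2 .\tag{10}$$

The next statement is a matrix form of Theorems 3.1 and 3.2 of [1]. The error term in [1] is written with $\Gamma\mathbb{E}\|\boldsymbol q\|$. It should be quadratic in the radius of $\Pi(\boldsymbol q)$, and we have quoted the bound of [1] accordingly.

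**Theorem 3.1** *The function $f_\mu$ is finite, convex and differentiable on $\mathbb{R}^{n_1}$. It satisfies (6) with $H=\Sigma/\mu$, and*

$$f_\mu(x)\le f(x)\le f_\mu(x)+\tfrac12\mu\rho^2\quad\forall\,x.\tag{11}$$

Proof: Let $\pi(v,\xi)$ be the maximizer in (3) at the point $v$. As a function of the vector $h+Tv$, the maximum in (3) is convex, and its gradient $\pi(v,\xi)$ is Lipschitz continuous with constant $1/\mu$ [17, Theorem 1]. Hence

$$0\le Q_\mu(u,\xi)-Q_\mu(v,\xi)-\pi(v,\xi)^\top T(u-v)\le\frac1{2\mu}\|T(u-v)\|^2 .$$

All terms are integrable, because $\|\pi(v,\xi)\|\le\Gamma\|q\|$ and $\boldsymbol\xi$ has finite second moments. The right-hand side has expectation $\frac12\|u-v\|^2_{\Sigma/\mu}$. Taking expectations therefore shows that $f_\mu$ is convex, has gradient $c+\mathbb{E}[\boldsymbol T^\top\pi(v,\boldsymbol\xi)]$ at $v$, and satisfies (6). Finally,

$$0\le Q(x,\xi)-Q_\mu(x,\xi)\le\frac\mu2\max\{\|\pi\|^2:\pi\in\Pi(q)\},$$

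and taking expectations gives (11). □

**Theorem 3.2** *Under the assumptions of Section 1, let $\epsilon>0$ and $\mu=\epsilon/\rho^2$. An $\epsilon$-optimal solution of (1) can be found with any of the following numbers of evaluations of $f_\mu$, given the quantities that appear in the bound.*

*(i) With an absolute constant,*

$$O\left(1+\Big(\frac{\rho R\,(\mathbb{E}\|\boldsymbol T\|_F^2)^{1/2}}{\epsilon}\Big)^{2/3}\right).$$

*The bound (4) also holds.*

*(ii) If $G>0$, $\beta\ge0$ and $\sigma_j\le Gj^{-\beta}$ for all $j$, then $O\big(1+(\rho RG/\epsilon)^{1/(1+\beta)}\big)$, with a constant depending only on $\beta$.*

*(iii) If $r$ is a positive integer with $\rho R\,\sigma_{r+1}\le r\epsilon$, then $O\big(r\ln^2(2+\rho R\sigma_1/\epsilon)\big)$.*

Proof: By (11), it suffices to minimize $f_\mu$ over $X$ to accuracy $\epsilon/2$. By Theorem 3.1, we may apply Theorem 2.2 with $\lambda_j=\rho^2\sigma_j^2/\epsilon$.

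Part (ii) is Theorem 2.2(i) with $L=\rho^2G^2/\epsilon$ and $\alpha=2\beta$. By (10), part (ii) applies with $\beta=\frac12$ and $G^2=\mathbb{E}\|\boldsymbol T\|_F^2$ or $G^2=m_2\mathbb{E}\|\boldsymbol T\|^2$. It also applies with $\beta=0$ and $G^2=\mathbb{E}\|\boldsymbol T\|^2$. This proves (i), the case $\boldsymbol T=0$ being trivial.

In part (iii) we have $\lambda_{2r+1}R^2\le r^2\epsilon\le(2r)^2\epsilon/2$. So Theorem 2.2(ii) applies with $2r$ in place of $r$. □

Outside the evaluations, the scheme never touches the scenarios. Step 2 minimizes over $X$ a convex quadratic whose matrix is a multiple of the identity plus a term of rank at most $N$.

The theorems do not count the work of finding centers, but this work is confined to few dimensions. The conditional mean of $\gamma$ lies in $x_0$ plus the span of the cut normals, which has dimension at most $N$. It need not be found exactly. A one-dimensional log-concave density with unit variance is at most $1$ [14], and $1/e-1/10>1/4$. Hence any point within a tenth of a standard deviation of the mean, in every direction, is a center. Such a point can be found with high probability by the random-walk methods of [3, 14].

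## 4 A matching lower bound

We now give the method more information than evaluations provide. The distribution has finitely many scenarios, and the method knows all the data except the matrices $T$. A *pass* consists of two operations.

1. The method chooses $x\in\mathbb{R}^{n_1}$ and learns $Tx$ for every scenario.
2. It then chooses an arbitrary vector $\pi(\xi)\in\mathbb{R}^{m_2}$ for every scenario and learns $\mathbb{E}[\boldsymbol T^\top\pi(\boldsymbol\xi)]$.

Memory and computation are unrestricted. One pass suffices to evaluate $f_\mu$ for any $\mu$, to compute an aggregated Benders cut, or to take a primal-dual step with multipliers stored by scenario.

The proof below adapts the resisting-oracle argument of Nemirovsky [15]. The dual set is a box and cannot be rotated, so we use repeated scenarios with adversarially chosen signs.

**Theorem 4.1** *Let $m$ and $p$ be positive integers, $\ell=mp$ and $n_1\ge2\ell+1$. For every deterministic method that makes fewer than $\ell$ passes, there is an instance of (1) with the following properties.*

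*(i) $X$ is the unit ball, $W=[I,-I]$ has $m$ rows, and $\rho=R=1$.*

*(ii) $\|T\|\le1$ in every scenario, $\mathrm{rank}\,\Sigma\le\ell$, and $\|\Sigma\|\le m/\ell$.*

*(iii) The output of the method has optimality gap greater than $\sqrt m/(6\ell^{3/2})$.*

Proof: Let $h=0$, and let every entry of $q$ equal $m^{-1/2}$. Then $Q(x,\xi)=m^{-1/2}\|Tx\|_1$, and $\Pi(q)$ lies in the unit ball. Let $x_0=0$, let $w_1$ be the first coordinate vector, and put $c=-\delta w_1$ with $\delta=\sqrt m/(4\ell)$.

There are $2\ell p$ equally likely scenarios, indexed by pairs $(i,r)$ with $1\le i\le p$ and $1\le r\le2\ell$. We shall choose orthonormal vectors $w_1,\dots,w_{\ell+1}$ and vectors $a_1,\dots,a_\ell\in[-1,1]^{2\ell}$. In scenario $(i,r)$, the rows of $T$ are

$$\tfrac12\,a_j(r)\,(w_j-w_{j+1})^\top,\qquad j=(i-1)m+1,\dots,im .$$

For any such choice, (ii) follows from $\sum_{j=1}^\ell\big((w_j-w_{j+1})^\top x\big)^2\le4\|x\|^2$.

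We may assume that the method makes exactly $\ell-1$ passes. Let $x^t$ be its point in pass $t$, and let $x^\ell$ be its output. Let $\pi_j^t\in\mathbb{R}^{2\ell}$ list the multipliers that it assigns in pass $t$ to the rows with index $j$. The aggregated vector returned in that pass is

$$\frac1{4\ell p}\sum_{j=1}^\ell(a_j^\top\pi_j^t)(w_j-w_{j+1}).\tag{12}$$

For $t=1,\dots,\ell$, make the following two choices as soon as $x^t$ is announced.

* Let $w_{t+1}$ be a unit vector orthogonal to $w_1,\dots,w_t$ and to $x^1,\dots,x^t$. This is possible because $n_1>2\ell$.
* Let $a_t$ be a vertex of the polytope $\{a\in[-1,1]^{2\ell}:\ a^\top\pi_t^{t'}=0\ \ \forall\,t'<t\}$, which contains $0$. There are fewer than $\ell$ equations, so at least $\ell$ entries of $a_t$ are $\pm1$. Hence $\|a_t\|_1\ge\ell$.

These rules ensure that $(w_j-w_{j+1})^\top x^t=0$ and $a_j^\top\pi_j^t=0$ whenever $j>t$. So both the products $Tx^t$ and the vector (12) are determined by $a_1,\dots,a_t$ and $w_1,\dots,w_{t+1}$. Each pass can thus be answered from vectors already chosen, and all answers agree with the final instance.

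For this instance,

$$\mathbb{E}[Q(x,\boldsymbol\xi)]=\frac1{4\ell p\sqrt m}\sum_{j=1}^\ell\|a_j\|_1\,\big|(w_j-w_{j+1})^\top x\big|\ \ge\ \delta\,\big|(w_1-w_{\ell+1})^\top x\big| .$$

Since $w_{\ell+1}^\top x^\ell=0$, it follows that $f(x^\ell)\ge0$. On the other hand, the point $\bar x=(\ell+1)^{-1/2}\sum_jw_j$ is feasible and has $T\bar x=0$ in every scenario. Therefore

$$f(x^\ell)-f(\bar x)\ \ge\ \frac\delta{\sqrt{\ell+1}}\ \ge\ \frac{\sqrt m}{4\sqrt2\,\ell^{3/2}}\ >\ \frac{\sqrt m}{6\ell^{3/2}} .$$

□

**Theorem 4.2** *Let $m$ be a positive integer and $0<\epsilon\le1/6$. Consider all instances of (1) with finitely many scenarios, arbitrary $n_1$, $m_2\le m$, $\rho=R=1$ and $\mathbb{E}\|\boldsymbol T\|^2\le1$. The least number of passes with which a deterministic method can guarantee an $\epsilon$-optimal solution on this class is*

$$\Theta\Big(\min\{\epsilon^{-1},\ m^{1/3}\epsilon^{-2/3}\}\Big),$$

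*with absolute constants.*

Proof: The upper bound is (4), with conditional means as centers so that the method is deterministic.

For the lower bound, put $m'=\min\{m,\lfloor1/(6\epsilon)\rfloor\}$ and $p=\lfloor(6m'\epsilon)^{-2/3}\rfloor\ge1$. By Theorem 4.1, fewer than $m'p$ passes can leave a gap greater than $1/(6m'p^{3/2})\ge\epsilon$. Now

$$m'p\ \ge\ \tfrac12m'(6m'\epsilon)^{-2/3}\ \ge\ \tfrac17(m')^{1/3}\epsilon^{-2/3},$$

and $m'\ge\min\{m,1/(12\epsilon)\}$. □

The same construction applies to any prescribed upper bounds $\bar\sigma_1\ge\bar\sigma_2\ge\cdots$ on the $\sigma_j$. Take $m=1$ in Theorem 4.1, and multiply $T$ and $c$ by $\bar\sigma_\ell\sqrt\ell$. The instance then obeys these bounds, and fewer than $\ell$ passes leave a gap of at least $\bar\sigma_\ell/(6\ell)$. In high dimension, Theorem 3.2(iii) is therefore optimal for deterministic methods, up to logarithmic factors, for every such sequence of bounds.

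These lower bounds do not cover randomized methods, or methods that aggregate a full $n_1\times n_1$ matrix in each pass. For deterministic methods that aggregate one vector per pass, as the method of [1] does, the worst-case complexity is now determined. Once the recourse matrix is fixed, $O(\epsilon^{-2/3})$ passes suffice whatever the numbers of scenarios and first-stage variables, and already for simple recourse this order cannot be improved.
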